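\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\D}{\mathbb{D}_{\pm1}}
\newcommand{\COP}{\mathbb{COP}}
\newcommand{\SPN}{\mathbb{SPN}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ls}{L^\star}
\newcommand{\Le}{L_{\mathrm e}}
\newcommand{\us}{u^{\mathrm s}}
\newcommand{\vs}{v^{\mathrm s}}
\newcommand{\ws}{w^{\mathrm s}}
\newcommand{\gcop}{\gamma_{\mathrm{cop}}}
\newcommand{\gspn}{\gamma_{\mathrm{spn}}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\newtheorem{mytheo}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\title{\LARGE\bf Exactness and Worst-Case Conservatism of Two-Copy Lipschitz Bounds for Neural Networks}
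\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the two-copy linear fractional transformation method bounds the global Lipschitz constant of a neural network (NN). The method rests on a linear matrix inequality that is known to be sufficient. We prove the converse: for a feedforward NN with any Lipschitz activation, every number above the true constant is certified by some biased quadratic constraint. For ReLU, the bound is computed by a semidefinite program (SDP) that relaxes $4^m$ copositivity conditions, where $m$ is the number of neurons. We show that the worst-case ratio of this bound to the true constant is exactly $\sqrt{\min(n_u,n_y)}$ for $n_u$ inputs and $n_y$ outputs. In particular, the SDP is exact at every depth and width if the input or the output is scalar. Finally, we weaken the hypothesis on the multiplier so that only $2^m$ conditions remain. The resulting SDP is exact in all dimensions. No network-independent selection of fewer than $2^{m-1}$ of the conditions always yields a valid bound.
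\end{abstract}

\section{Introduction}

This paper studies the conservatism of Lipschitz bounds for neural networks (NNs) obtained from quadratic constraints (QCs). The best known method of this type is LipSDP~\cite{lipsdp}. It combines incremental QCs with a linear matrix inequality (LMI) and optimizes the bound by a semidefinite program (SDP). Incremental QCs cannot see the biases, so the bound stays conservative even if all of them are used~\cite{noori}.

Biert\"umpfel, Hu, and Seiler~\cite{bhs} recently replaced the incremental model by a two-copy linear fractional transformation (LFT) with biased QCs. Their main analysis result, \cite[Theorem~3]{bhs}, is a sufficient LMI condition that is at least as strong as LipSDP. For a ReLU NN with $m$ neurons, they describe all admissible multipliers by $4^m$ copositivity conditions. They then replace each copositive matrix by the sum of a positive semidefinite and a nonnegative matrix (SPN). This replacement is shown to be lossless only for $m=1$, and no general upper estimate in terms of the true Lipschitz constant is given. Nevertheless, the SDP returns the true constant in all their examples.

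The closest exactness results concern a single copy of the NN. Brown et al.~\cite{brown} reformulate verification over a bounded polytope as a completely positive program, in the spirit of Burer~\cite{burer}. Ebihara et al.~\cite{ebihara} use copositive multipliers for local Lipschitz analysis and test exactness after solving the SDP. Two-copy LMIs over pairs of cells appear as sufficient conditions for piecewise affine systems in~\cite{waitman}. Outside the LMI setting, the constant can be computed by mixed-integer programming or branch and bound~\cite{jordan,exlipbab}. The problem is NP-hard~\cite{scaman}.

We make three contributions. First, the condition of~\cite{bhs} is also necessary, up to an arbitrarily small margin. This holds for all feedforward NNs with Lipschitz activations, and we identify exactly the implicit ReLU NNs for which it holds (Theorem~\ref{thm:lossless}). Second, the SPN relaxation loses a factor of exactly $\sqrt{\min(n_u,n_y)}$ in the worst case, where $n_u$ and $n_y$ are the input and output dimensions (Theorem~\ref{thm:gap}). Third, the multiplier need only be valid when both copies have the same activation pattern. This removes the loss and reduces the number of SPN conditions from $4^m$ to $2^m$ (Theorem~\ref{thm:match}). Among network-independent selections of patterns, this number is optimal within a factor of two (Proposition~\ref{prop:few}).

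\paragraph*{Notation}
Symmetric $n\times n$ matrices form the set $\Sy^n$, and those with nonnegative entries form $\Sy^n_{\ge0}$. We write $\D^n$ for the diagonal sign matrices. A matrix $S\in\Sy^n$ is in $\COP$ if $x^\top Sx\ge0$ for all $x\ge0$. It is in $\SPN\subseteq\COP$ if $S\succeq N$ for some $N\in\Sy^n_{\ge0}$. The Euclidean and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$. The subvector of $x$ with indices in $\J$ is $x_\J$. The Lorentz cone $\{(h_0,\eta):h_0\ge\norm{\eta}\}$ is denoted by $\mathbb L$. It is self-dual.

\section{Problem Formulation}

Let $f:\R^{n_u}\to\R^{n_y}$ be the NN that maps $u$ to $y$ through
\begin{equation}\label{eq:nn}
\begin{aligned}
y&=G_{11}+G_{12}u+G_{13}w,\\
v&=G_{21}+G_{22}u+G_{23}w,\qquad w=\Phi(v).
\end{aligned}
\end{equation}
Here $v,w\in\R^m$, and $\Phi$ applies a scalar activation $\phi$ to every entry of its argument. Unless stated otherwise, $\phi(v)=\max(v,0)$ is the ReLU. The NN is \emph{well-posed} if each $u$ determines exactly one solution $v$. Its Lipschitz constant in the Euclidean norm is denoted by $\Ls$.

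The NN is \emph{feedforward} if $G_{23}$ is strictly lower triangular, as it is for a multi-layer perceptron (MLP). For such an NN with a globally Lipschitz $\phi$, forward substitution gives the following property.
\begin{itemize}
\item[(F)] Adding a vector $r$ to the right side of the equation for $v$ changes $y$ by at most $c\norm{r}$, where $c$ does not depend on $u$ or $r$.
\end{itemize}

Implicit NNs require one more notion.

\begin{defn}
A well-posed ReLU NN is \emph{regular} if the bias-free equations, i.e., \eqref{eq:nn} with $G_{11}=0$ and $G_{21}=0$, admit at most one output $y$ for each $u$.
\end{defn}

Any ReLU NN that is well-posed for all biases is regular. This includes every feedforward ReLU NN. Our goal is to compare $\Ls$ with the bounds reviewed next.

\section{Background}

\subsection{The Two-Copy Condition}

Take two copies of \eqref{eq:nn} and stack their signals as $\us=(\bar u,\hat u)$, $\vs=(\bar v,\hat v)$, and $\ws=(\bar w,\hat w)$. Replace the constant input $1$ by a variable $x_0$, and put $\xi=(x_0,\vs,\ws)\in\R^{4m+1}$. The following are linear functions of the free variables $(\xi,\us)$:
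\begin{align*}
\Delta u&=\bar u-\hat u,\qquad \Delta y=G_{12}\Delta u+G_{13}(\bar w-\hat w),\\
r&=\begin{bmatrix}\bar v-G_{21}x_0-G_{22}\bar u-G_{23}\bar w\\ \hat v-G_{21}x_0-G_{22}\hat u-G_{23}\hat w\end{bmatrix}.
\end{align*}
For $M\in\Sy^{4m+1}$, the LMI $\Le(M,\gamma^2)\preceq0$ of~\cite{bhs} states that
\begin{equation}\label{eq:lmi}
\xi^\top M\xi+\norm{\Delta y}^2-\gamma^2\norm{\Delta u}^2\le0\quad\text{if } r=0.
\end{equation}
The matrix $\Le$ represents this form after $\vs$ is eliminated using $r=0$. The multiplier $M$ defines a \emph{valid biased QC} if $\xi^\top M\xi\ge0$ whenever $x_0=1$ and $\ws=\Phi(\vs)$.

For a sign pattern $D\in\D^{2m}$, let
\begin{equation*}
T_D=\begin{bmatrix}1&0\\0&D\\0&\frac12(I+D)\end{bmatrix},\qquad M_D=T_D^\top MT_D.
\end{equation*}
For ReLU, $\xi$ satisfies $x_0\ge0$ and $\ws=\Phi(\vs)$ exactly when $\xi=T_Dx$ for some $D$ and some $x=(x_0,\bar x,\hat x)\ge0$. Given $\A\subseteq\D^{2m}$, define
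\begin{align*}
\M_{\mathrm{cop}}&=\{M: M_D\in\COP\ \ \forall D\in\D^{2m}\},\\
\M(\A)&=\{M: M_D\in\SPN\ \ \forall D\in\A\}.
\end{align*}
Let $\gcop$ be the infimum of all $\gamma\ge0$ for which \eqref{eq:lmi} holds with some $M\in\M_{\mathrm{cop}}$. Define $\gamma(\A)$ in the same way using $\M(\A)$. The SDP of \cite[Section~V]{bhs}, with all patterns enforced, computes $\gspn:=\gamma(\D^{2m})$.\footnote{We use the nonstrict LMI, as in \cite[Theorem~3]{bhs}. The strict LMI cannot hold for a valid multiplier, as one sees by taking two identical solutions.}

\begin{mytheo}[{\cite[Theorems~2 and~3]{bhs}}]\label{thm:bhs}
If the NN is well-posed and \eqref{eq:lmi} holds for a valid biased QC, then $\Ls\le\gamma$. For ReLU, the valid multipliers are exactly those in $\M_{\mathrm{cop}}$. Hence $\Ls\le\gcop\le\gspn$.
\end{mytheo}

\subsection{Solution Cones}

Fix $D$, substitute $\xi=T_Dx$, and put $z=(x,\us)$. Define matrices $U$, $Y$, and $R$ by
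\begin{equation*}
Uz=\Delta u,\qquad Yz=\Delta y,\qquad Rz=r.
\end{equation*}
Their dependence on $D$ is suppressed. The solution cone of $D$ and its span are
\begin{equation*}
\C_D=\{z:x\ge0,\ Rz=0\},\qquad V_D=\C_D-\C_D.
\end{equation*}
The \emph{cell} of a single-copy pattern $E\in\D^m$ is the set of inputs $u$ whose solution satisfies $Ev\ge0$.

\begin{lem}\label{lem:cone}
For a well-posed ReLU NN, each cell is a closed polyhedron on which $v$ is affine in $u$, and $\Ls<\infty$. If the NN is regular, then $\norm{Yz}\le\Ls\norm{Uz}$ for all $D$ and all $z\in\C_D$.
\end{lem}
\begin{proof}
The solutions $(u,v)$ with $Ev\ge0$ form a polyhedron. Projection onto $u$ is injective on this convex set, hence also on its affine hull. This proves the claim about cells. Any line segment splits into finitely many subsegments that each lie in one cell. Thus $v(\cdot)$ and $f$ are Lipschitz.

If $z\in\C_D$ has $x_0>0$, the inequality follows on dividing by $x_0$. If $x_0=0$, then $z$ is a pair of bias-free solutions. For fixed $u$, the vectors $\epsilon v(u/\epsilon)$ stay bounded as $\epsilon\downarrow0$, and each limit point solves the bias-free equations. By regularity, $\epsilon f(u/\epsilon)$ converges to the unique bias-free output at $u$. The maps $u\mapsto\epsilon f(u/\epsilon)$ are $\Ls$-Lipschitz, and so is their limit.
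\end{proof}

\subsection{A Perron Property}

Haynsworth and Hoffman~\cite{hh} showed that the spectral radius of a matrix copositive on a self-dual cone is an eigenvalue. We need the following version of their result.

\begin{lem}\label{lem:perron}
Let finitely many vectors $g_i\in\R^k$ satisfy $g_i^\top g_j\ge0$ for all $i,j$. Let $S\in\Sy^k$ satisfy $h^\top Sh\ge0$ on $\mathcal K=\{h:g_i^\top h\ge0\ \forall i\}$, and put $\lambda=\lambda_{\max}(S)$. Then $\lambda\ge0$ and $S\succeq-\lambda I$. Moreover,
\begin{equation}\label{eq:trace}
\tr S\ge-(n-1)\lambda
\end{equation}
if $S$ has at most $n$ negative eigenvalues or has rank at most $n+1$.
\end{lem}
\begin{proof}
The dual cone $\mathcal K^*$ is generated by the $g_i$, so $\mathcal K^*\subseteq\mathcal K$. Projecting any $h$ onto $\mathcal K$ gives $h=a-b$ with $a\in\mathcal K$, $b\in\mathcal K^*$, and $a^\top b=0$. Then
\begin{equation*}
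h^\top Sh+(a+b)^\top S(a+b)=2a^\top Sa+2b^\top Sb\ge0.
\end{equation*}
Since $\norm{a+b}=\norm{h}$, we get $S\succeq-\lambda I$ and hence $\lambda\ge0$. With at most $n$ negative eigenvalues, $\tr S\ge\lambda-n\lambda$. Finally, a negative eigenvalue forces $\lambda>0$. Thus rank at most $n+1$ leaves room for at most $n$ negative eigenvalues.
\end{proof}

\section{Main Results}

There are two inequalities in the chain $\Ls\le\gcop\le\gspn$. An example first shows that they cannot both be equalities in general. We then prove that the first is an equality and find the largest possible loss in the second.

\subsection{Motivation}\label{sec:mot}

Lower bounds on $\gspn$ come from the next observation.

\begin{lem}\label{lem:lorentz}
Suppose a matrix $Z$ maps $\mathbb L$ into $\C_D$ and $UZ\ne0$. Then $\gspn\ge\norm{YZ}_F/\norm{UZ}_F$.
\end{lem}
\begin{proof}
We have $RZ=0$ because $\mathbb L$ has interior points. Let $X$ be the block of rows of $Z$ that gives $x$. Each row of $X$ is nonnegative on $\mathbb L$, so it lies in $\mathbb L$. Therefore $XX^\top$ is entrywise nonnegative as well as positive semidefinite. It follows that $\tr(X^\top M_DX)\ge0$ if $M_D\in\SPN$. Summing \eqref{eq:lmi} over the columns of $Z$ gives $\norm{YZ}_F^2\le\gamma^2\norm{UZ}_F^2$.
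\end{proof}

Let $\theta_1,\theta_2,\theta_3\in\R^2$ be unit vectors with sum zero, so that $\sum_i\theta_i\theta_i^\top=\frac32I$. Consider the three-neuron NN
\begin{equation}\label{eq:three}
f(t,p)=\sum_{i=1}^3\theta_i\,\phi\big(t+\tfrac14\theta_i^\top p\big),\quad t\in\R,\ p\in\R^2.
\end{equation}
The map from $(t,p)$ to $v$ is invertible, so every pattern occurs on an open set. With one, two, or three active neurons, the squared norm of the Jacobian is $17/16$, $65/64$, or $9/64$, respectively. Hence $(\Ls)^2=17/16$.

Now take $D=\diag(I_3,-I_3)$. Let $Z$ map $(h_0,\eta)\in\R\times\R^2$ to the point with $x_0=0$ and
\begin{align*}
\bar u&=(h_0,4\eta), & \bar x_i&=h_0+\theta_i^\top\eta,\\
\hat u&=(-h_0,4\eta), & \hat x_i&=h_0-\theta_i^\top\eta.
\end{align*}
This maps $\mathbb L$ into $\C_D$, with $\Delta u=(2h_0,0)$ and $\Delta y=\frac32\eta$. Lemma~\ref{lem:lorentz} gives $\gspn^2\ge9/8>17/16$. Thus the SDP of~\cite{bhs} can be conservative with only three neurons.

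\subsection{Necessity of the Analysis Condition}

We construct multipliers by penalizing the residual $r$:
\begin{equation*}
F_{\gamma,\tau}(\xi,\us)=\gamma^2\norm{\Delta u}^2+\tau\norm{r}^2-\norm{\Delta y}^2.
\end{equation*}
Such penalties are familiar from Finsler's lemma and are dual to the squared equality constraints in~\cite{burer,brown}. A multiplier may not depend on $\us$, so this variable has to be removed.

\begin{lem}\label{lem:elim}
Let $\gamma>\gamma_1\ge0$ and $\tau\ge0$. Suppose $F_{\gamma_1,\tau}(0,\us)\ge0$ for all $\us$. Then there are a multiplier $M$ satisfying \eqref{eq:lmi} and a matrix $H$ such that
\begin{equation}\label{eq:elim}
\xi^\top M\xi\ge F_{\gamma_1,\tau}(\xi,H\xi)\quad\text{for all }\xi.
\end{equation}
\end{lem}
\begin{proof}
Write
\begin{equation*}
F_{\gamma,\tau+1}=\xi^\top A\xi+2(\us)^\top B\xi+(\us)^\top C\us.
\end{equation*}
At a point $(0,\us)$, the hypothesis gives
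\begin{equation*}
(\us)^\top C\us\ge(\gamma^2-\gamma_1^2)\norm{\Delta u}^2+\norm{r}^2.
\end{equation*}
Hence $C\succeq0$. If $C\us=0$, then $\Delta u$, $r$, and $\Delta y=G_{12}\Delta u$ all vanish at $(0,\us)$, and so $B^\top\us=0$. The range of $B$ therefore lies in that of $C$. Using the pseudoinverse, put $H=-C^\dagger B$ and $M=A-B^\top C^\dagger B$. Then
\begin{equation*}
\xi^\top M\xi=\min_{\us}F_{\gamma,\tau+1}(\xi,\us)=F_{\gamma,\tau+1}(\xi,H\xi).
\end{equation*}
The first equality implies \eqref{eq:lmi}, and the second implies \eqref{eq:elim}.
\end{proof}

The converse of Theorem~\ref{thm:bhs} is stated next.

\begin{mytheo}\label{thm:lossless}
(a) Consider a feedforward NN with any globally Lipschitz activation $\phi$. For every $\gamma>\Ls$, some valid biased QC satisfies $\Le(M,\gamma^2)\preceq0$.

(b) Consider a well-posed ReLU NN. If it is regular, then $\gcop=\Ls$. Otherwise $\gcop=\infty$.
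\end{mytheo}
\begin{proof}
(a) Let $x_0=1$ and $\ws=\Phi(\vs)$, and let $\us$ be arbitrary. Each copy solves \eqref{eq:nn} perturbed by its block of $r$. By (F),
\begin{equation}\label{eq:eb}
\norm{\Delta y}\le\Ls\norm{\Delta u}+c\norm{r}
\end{equation}
for a constant $c$. Choose $\gamma_1\in(\Ls,\gamma)$. Squaring \eqref{eq:eb} and using Young's inequality gives a $\tau$ with $F_{\gamma_1,\tau}(\xi,\us)\ge0$ at all these points. Replace $\us$ by $t\us$, divide by $t^2$, and let $t\to\infty$. This gives $F_{\gamma_1,\tau}(0,\us)\ge0$. Lemma~\ref{lem:elim} now provides $M$, and \eqref{eq:elim} shows that it is valid.

(b) Let the NN be regular. Hoffman's theorem~\cite{hoffman} bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Thus every $z$ with $x\ge0$ lies within $c_D\norm{Rz}$ of $\C_D$. Lemma~\ref{lem:cone} then gives \eqref{eq:eb}, with one constant for the finitely many $D$. The argument in (a) and Theorem~\ref{thm:bhs} yield $\gcop=\Ls$.

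If the NN is not regular, take two bias-free solutions with the same input and different outputs. They give $z\in\C_D$, for some $D$, with $Uz=0$ and $Yz\ne0$. Then \eqref{eq:lmi} forces $x^\top M_Dx<0$ for any $\gamma$, so $M\notin\M_{\mathrm{cop}}$.
\end{proof}

Thus $\gcop$ is exact whenever it is finite. The second case in (b) does occur. The NN given by $v=-1+w$ and $y=w$ is well-posed with $f=0$, but it is not regular.

\subsection{Worst-Case Conservatism of the SDP}

All SPN conditions constrain the same multiplier. The next result shows that they can still be studied one at a time, each on its own subspace $V_D$.

\begin{prop}\label{prop:lift}
Let $\A\subseteq\D^{2m}$ be nonempty and let $\gamma_0\ge0$. Suppose that for each $D\in\A$ there is $N\in\Sy^{2m+1}_{\ge0}$ with
\begin{equation}\label{eq:local}
\gamma_0^2\norm{Uz}^2-\norm{Yz}^2\ge x^\top Nx\quad\text{for all }z\in V_D.
\end{equation}
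Then $\gamma(\A)\le\gamma_0$.
\end{prop}

The proof is in Appendix~A. We can now state the sharp bound.

\begin{mytheo}\label{thm:gap}
Every regular ReLU NN satisfies
\begin{equation}\label{eq:gap}
\Ls\le\gspn\le\sqrt{\min(n_u,n_y)}\;\Ls.
\end{equation}
For all $n_u,n_y\ge1$, the supremum of $\gspn/\Ls$ over nonconstant ReLU MLPs from $\R^{n_u}$ to $\R^{n_y}$ equals $\sqrt{\min(n_u,n_y)}$.
\end{mytheo}
\begin{proof}
Put $n=\min(n_u,n_y)$. Steps 1--4 prove \eqref{eq:local} with $\gamma_0=\sqrt n\,\Ls$ for an arbitrary $D$. This gives \eqref{eq:gap} by Proposition~\ref{prop:lift} and Theorem~\ref{thm:bhs}. Step 5 proves sharpness. We write $\C=\C_D$ and $V=V_D$.

\emph{Step 1: Duality.} Consider the cone of quadratic forms on $V$ that can be written as $p(z)+x^\top Nx$, with $p$ positive semidefinite and $N\in\Sy^{2m+1}_{\ge0}$. This cone is closed. To see this, set row and column $i$ of $N$ to zero whenever $x_i$ vanishes on $\C$. Some $z^\circ\in\C$ has all remaining coordinates $x_i^\circ$ positive. Along a convergent sequence of forms, evaluation at $z^\circ$ bounds $N$, and hence also $p$. A subsequence then gives a representation of the limit.

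A linear functional that is nonnegative on this cone has the form $q\mapsto\sum_{l=1}^kq(z_l)$ with $z_l\in V$, because the cone contains all positive semidefinite forms. Put $Z=[z_1\ \cdots\ z_k]$, and let $g_i^\top$ be the row of $Z$ that corresponds to $x_i$. Testing on $x_ix_j$ gives $g_i^\top g_j\ge0$ for all $i,j$. Call any matrix with columns in $V$ and this property \emph{acute}. By separation, it suffices to prove
\begin{equation}\label{eq:psi}
\psi(Z):=n(\Ls)^2\norm{UZ}_F^2-\norm{YZ}_F^2\ge0
\end{equation}
for every acute $Z$.

For such a $Z$, define
\begin{equation*}
S=Z^\top\big((\Ls)^2U^\top U-Y^\top Y\big)Z.
\end{equation*}
If $g_i^\top h\ge0$ for all $i$, then $Zh\in\C$, and $h^\top Sh\ge0$ by Lemma~\ref{lem:cone}. Hence Lemma~\ref{lem:perron} applies. Moreover, $\lambda\le(\Ls)^2\norm{UZ}_F^2$, so $\psi(Z)\ge\tr S+(n-1)\lambda$. Thus \eqref{eq:trace} implies \eqref{eq:psi}.

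The matrix $S$ is positive semidefinite on $\ker YZ$, so it has at most $n_y$ negative eigenvalues. This settles the case $n=n_y$. In Steps 2--4, let $n=n_u$.

\emph{Step 2: Product structure.} Define the subspaces in which only one copy is nonzero:
\begin{align*}
\bar V&=\{z\in V:x_0=0,\ \hat x=0,\ \hat u=0\},\\
\hat V&=\{z\in V:x_0=0,\ \bar x=0,\ \bar u=0\}.
\end{align*}
Let $\mathcal S=\{z\in\C:x_0=1\}$ if this set is nonempty, and let $\mathcal S=\C$ otherwise. In both cases $x_0$ is constant on $\mathcal S$, and $\mathcal S$ spans $V$. The copies share only $x_0$. Hence $\mathcal S$ is the product of a polyhedron in $(\bar x,\bar u)$ and a polyhedron in $(\hat x,\hat u)$. The direction spaces of these polyhedra are $\bar V$ and $\hat V$. Each element of $\bar V$ or $\hat V$ is therefore a multiple of the difference of two single-copy solutions with the same $x_0$. Applying Lemma~\ref{lem:cone} to those two solutions gives
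\begin{equation}\label{eq:sep}
\norm{Yz}\le\Ls\norm{Uz}\quad\text{for all }z\in\bar V\cup\hat V.
\end{equation}

Suppose first that $x_0$ vanishes on $\C$. Then $V=\bar V\oplus\hat V$. If $z\in V$ has $\hat u=0$, its $\hat V$ component is annihilated by $U$, and so also by $Y$. Thus \eqref{eq:sep} extends to $\{z\in V:\hat u=0\}$, which has codimension at most $n$ in $V$. It follows that $S$ has at most $n$ negative eigenvalues, and \eqref{eq:trace} holds.

In the remaining case, $\dim V=1+\dim\bar V+\dim\hat V$. Well-posedness gives $\dim\bar V\le n$ and $\dim\hat V\le n$. Hence $\bar V$ and $\hat V$ each have codimension at most $n+1$ in $V$.

\emph{Step 3: Shrinking the second copy.} Let $\Pi$ be the orthogonal projector onto $\{h:Zh\in\hat V\}$, and define
\begin{equation*}
Z_t=Z(I-\Pi)+tZ\Pi,\qquad 0\le t\le1.
\end{equation*}
Then $Z_0$ has rank at most $n+1$, and
\begin{equation*}
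\psi(Z_t)=\psi(Z_0)+t^2\psi(Z\Pi).
\end{equation*}
The columns of $Z\Pi$ lie in $\hat V$, so $\psi(Z\Pi)\ge0$ by \eqref{eq:sep}. Let $t_*$ be the smallest $t\in[0,1]$ for which $Z_t$ is acute. Since $\psi(Z)\ge\psi(Z_{t_*})$, it is enough to prove \eqref{eq:trace} for $Z_{t_*}$. If $t_*=0$, this follows from the rank statement in Lemma~\ref{lem:perron}.

\emph{Step 4: An orthogonal pair.} Suppose $t_*>0$. The rows of $Z_t$ have inner products
\begin{equation*}
g_i^\top(I-\Pi)g_j+t^2g_i^\top\Pi g_j.
\end{equation*}
By minimality of $t_*$, there is a pair $i,j$ for which this expression vanishes at $t_*$ and $g_i^\top\Pi g_j>0$. In particular, $\Pi g_i\ne0$ and $\Pi g_j\ne0$. The coordinates $x_0$ and $\bar x$ vanish on $\hat V$, so $\Pi$ annihilates their rows. Hence $i$ and $j$ both index entries of $\hat x$.

Now rename $Z_{t_*}$ as $Z$, and redefine its rows and $S$ accordingly. The vectors $g_i$ and $g_j$ are nonzero and orthogonal. Both are orthogonal to $W=\{h:Zh\in\bar V\}$, because $\hat x$ vanishes on $\bar V$. Also $\dim W^\perp\le n+1$. Choose an orthonormal basis of $\R^k$ that consists of
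\begin{itemize}
\item a basis of $W$, where $h^\top Sh\ge0$ by \eqref{eq:sep};
\item $g_i/\norm{g_i}$ and $g_j/\norm{g_j}$, which lie in $\mathcal K$ and so satisfy $h^\top Sh\ge0$;
\item at most $n-1$ further vectors, each of which satisfies $h^\top Sh\ge-\lambda$ by Lemma~\ref{lem:perron}.
\end{itemize}
Summing over this basis proves \eqref{eq:trace}, and hence \eqref{eq:gap}.

\emph{Step 5: Sharpness.} Fix $\kappa\in(0,1)$, let $e_1$ be the first basis vector of $\R^n$, and define
\begin{equation}\label{eq:PQ}
\begin{aligned}
P&=\{u\in\R^n:\norm{u-e_1}\le\kappa u_1\},\\
Q&=\{u-u_1e_1:u\in P\}.
\end{aligned}
\end{equation}
The set $P$ is an ellipsoid with focus $e_1$, and $Q$ is its projection onto the directrix $u_1=0$. Appendix~B constructs a ReLU MLP $f:\R^n\to\R^n$ such that
\begin{enumerate}
\item[(i)] $\Ls\le1/\kappa$;
\item[(ii)] $f(u)=u-e_1$ on $P$ and $f=0$ on $Q$;
\item[(iii)] $P$ lies in the cell of a single pattern $\bar E$, and $Q$ lies in the cell of a single pattern $\hat E$.
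\end{enumerate}

Put $D=\diag(\bar E,\hat E)$. For $u\in P$, the inputs $\bar u=u$ and $\hat u=u-u_1e_1$ give a point $z\in\C_D$ with $x_0=1$. This point depends affinely on $u$. Extend the dependence to a linear map of $(x_0,u)$, and make the invertible change of variables
\begin{equation*}
h_0=\kappa u_1,\qquad \eta=u-x_0e_1.
\end{equation*}
The cone generated by $\{1\}\times P$ becomes $\mathbb L$. We thus obtain a matrix $Z$ that maps $\mathbb L$ into $\C_D$, with $\Delta u=(h_0/\kappa)e_1$ and $\Delta y=\eta$. Lemma~\ref{lem:lorentz} gives
\begin{equation*}
\gspn\ge\kappa\sqrt n\ge\kappa^2\sqrt n\,\Ls.
\end{equation*}
The same calculation holds after unused inputs and zero outputs are appended. Letting $\kappa\uparrow1$ completes the proof.
\end{proof}

\section{Computational Approach}

This section shows that the loss in Theorem~\ref{thm:gap} can be removed by deleting constraints from the SDP.

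\subsection{An Exact SDP With Matched Patterns}

Theorem~\ref{thm:bhs} requires the QC for every pair of activation patterns. A Lipschitz bound, however, can be checked cell by cell, as is done in~\cite{jordan,exlipbab}. It therefore suffices to keep the patterns on which the two copies agree.

\begin{mytheo}\label{thm:match}
Consider a regular ReLU NN. Let $\mathcal E\subseteq\D^m$ be a set of patterns whose cells cover $\R^{n_u}$, for example $\mathcal E=\D^m$. Put $\A_{\mathcal E}=\{\diag(E,E):E\in\mathcal E\}$. Then $\gamma(\A_{\mathcal E})=\Ls$. Equivalently, $(\Ls)^2$ is the value of the SDP
\begin{equation}\label{eq:sdp}
\begin{aligned}
\inf_{M,\,N_D,\,\gamma^2\ge0}\ \ &\gamma^2\\
\text{s.t.}\quad&\Le(M,\gamma^2)\preceq0,\\
&M_D\succeq N_D\in\Sy^{2m+1}_{\ge0}\quad\forall D\in\A_{\mathcal E}.
\end{aligned}
\end{equation}
\end{mytheo}
\begin{proof}
Let $(M,\gamma)$ be feasible, and let $\bar u,\hat u$ lie in the cell of some $E\in\mathcal E$. Their solutions give $\xi=T_Dx$ with $D=\diag(E,E)$ and $x\ge0$. Hence $\xi^\top M\xi\ge0$, and \eqref{eq:lmi} gives $\norm{f(\bar u)-f(\hat u)}\le\gamma\norm{\bar u-\hat u}$. By Lemma~\ref{lem:cone}, any segment splits into finitely many subsegments that each lie in such a cell. Adding the inequalities along the segment gives $\Ls\le\gamma$.

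Conversely, let $D\in\A_{\mathcal E}$. Exchanging the two copies maps $\C_D$ to itself and changes the signs of $Uz$ and $Yz$. Write $z\in V_D$ as $z_1-z_2$ with $z_1,z_2\in\C_D$, and let $z_2'$ be $z_2$ with its copies exchanged. Then $z_1+z_2'\in\C_D$ has the same images as $z$ under $U$ and $Y$. By Lemma~\ref{lem:cone}, \eqref{eq:local} holds with $\gamma_0=\Ls$ and $N=0$. Proposition~\ref{prop:lift} gives $\gamma(\A_{\mathcal E})\le\Ls$.
\end{proof}

The choice $\mathcal E=\D^m$ uses $2^m$ conditions and needs no knowledge of which patterns occur. The size of \eqref{eq:sdp} is still exponential, and we do not claim that solving it is faster than enumerating the cells.

\subsection{Number of Patterns Required}

The next result shows that a selection made independently of the weights cannot be much smaller.

\begin{prop}\label{prop:few}
Suppose some $E\in\D^m$ is not a diagonal block of any pattern in the nonempty set $\A\subseteq\D^{2m}$. This is the case whenever $|\A|<2^{m-1}$. Then there is a feedforward ReLU NN with $m$ neurons, $n_u=n_y=1$, and $\Ls=1$ for which $\gamma(\A)=0$.
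\end{prop}
\begin{proof}
Let $v_i=E_{ii}u$ for all $i$. Put $y=w_1$ if $E_{11}=1$, and $y=w_1+u$ otherwise. In both cases $f(u)=\phi(u)$. Every single-copy pattern other than $E$ forces $u\le0$, and hence $y=0$. Thus $Y$ vanishes on $\C_D$, and so on $V_D$, for each $D\in\A$. Apply Proposition~\ref{prop:lift} with $\gamma_0=0$ and $N=0$.
\end{proof}

\section{Examples}

The statements below follow from the theorems and use no numerical experiments.

\subsection{Motivating Example Revisited}

For the NN \eqref{eq:three}, the SDP with all $64$ patterns has value at least $9/8$. Theorem~\ref{thm:lossless} gives $\gcop^2=17/16$, so the gap is caused entirely by the SPN relaxation. The SDP \eqref{eq:sdp} has only $8$ patterns and has the exact value $17/16$.

\subsection{Scalar-Output Benchmarks}

All examples in~\cite{bhs} have one output. Theorem~\ref{thm:gap} proves $\gspn=\Ls$ for each of them, in agreement with the reported values. Their reduced pendulum controller has two inputs and two layers of six neurons. Taking $\mathcal E=\D^{12}$ replaces $4^{12}=16{,}777{,}216$ conditions by $4096$. Six lines cut a convex planar region into at most $22$ pieces. Hence a choice of $\mathcal E$ adapted to the weights needs at most $22^2=484$ conditions.

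\subsection{Sampled Patterns}

For larger NNs, the algorithm of~\cite{bhs} stops when uniformly sampled patterns reveal no violation. As stated there, this controls the fraction of violated conditions. It does not by itself certify a Lipschitz bound. To see this, apply Proposition~\ref{prop:few} to the set of all patterns that avoid $E$. For every $\gamma>0$, some $M$ satisfies \eqref{eq:lmi} and passes $s$ uniform samples with probability at least $1-s2^{1-m}$, although $\Ls=1$. In contrast, every feasible point of \eqref{eq:sdp} certifies its bound.

\section{Conclusion}

The two-copy LMI with all valid biased QCs recovers the Lipschitz constant of every feedforward NN with a Lipschitz activation and of every regular ReLU NN. Its SPN relaxation has worst-case ratio exactly $\sqrt{\min(n_u,n_y)}$. Keeping only the matched patterns gives a smaller SDP that is exact. We have not addressed incremental gains of dynamical systems, where the storage function is a further source of conservatism.

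\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{prop:lift}}

The inequality \eqref{eq:local} need not be strict, so Finsler's lemma does not extend it from $V_D$ to the whole space. We control the degenerate directions with the following estimate.

\begin{lem}\label{lem:farkas}
Let $A$ be a matrix. Suppose $x_\J=0$ for all $z=(x,\us)$ with $x\ge0$ and $Az=0$. Then there are $c\ge0$ and $N\in\Sy^{2m+1}_{\ge0}$ such that
\begin{equation*}
\norm{x_\J}^2\le c\norm{Az}^2-x^\top Nx\quad\text{for all }z.
\end{equation*}
\end{lem}
\begin{proof}
Let $\mathbf 1_\J$ be the indicator vector of $\J$. By Farkas' lemma, there are $\mu\ge0$ and $a$ with $-\mathbf 1_\J^\top x=\mu^\top x-a^\top Az$ for all $z$. Put $\nu=\mu+\mathbf 1_\J$. Then $(\nu^\top x)^2\le\norm{a}^2\norm{Az}^2$. Take $c=\norm{a}^2$ and $N=\nu\nu^\top-\diag(\mathbf 1_\J)$.
\end{proof}

Fix $\gamma>\gamma_1>\gamma_0$ and $D\in\A$. Let $\I$ index the coordinates $x_i$ that vanish on $\C_D$, and let $\J$ index those that vanish on $\C_D\cap\ker U$. By convexity, there are $z^\circ\in\C_D$ and $z^*\in\C_D\cap\ker U$ with $x_i^\circ>0$ for $i\notin\I$ and $x_j^*>0$ for $j\notin\J$. Perturbing $z^\circ$ shows that
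\begin{equation}\label{eq:V}
V_D=\{z:Rz=0,\ x_\I=0\}.
\end{equation}
We may therefore set the rows and columns of $N$ in $\I$ to zero without affecting \eqref{eq:local}.

We claim that $N$ is then supported on $\J\times\J$. Evaluating \eqref{eq:local} at $z^*$ gives $Yz^*=0$ and $(x^*)^\top Nx^*=0$. The difference of the two sides of \eqref{eq:local} is thus a positive semidefinite form on $V_D$ that vanishes at $z^*$. Its bilinear form vanishes at $(z^\circ,z^*)$, which means $(x^\circ)^\top Nx^*=0$. Hence $N_{ij}=0$ for $i\notin\I$ and $j\notin\J$. The zero rows in $\I$ and symmetry give the claim.

Let $z$ be arbitrary. Let $z'$ be its orthogonal projection onto $V_D$, with first block $x'$, and put $d=\norm{z-z'}$. For each $\epsilon\in(0,1)$, Young's inequality gives a constant $c$, independent of $z$, such that
\begin{align*}
\norm{Yz}^2&\le(1+\epsilon)\norm{Yz'}^2+cd^2,\\
\norm{Uz'}^2&\le(1+\epsilon)\norm{Uz}^2+cd^2,\\
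x^\top Nx&\le(x')^\top Nx'+\tfrac{\epsilon}{2}\norm{x_\J}^2+cd^2.
\end{align*}
The third line uses the support of $N$. By \eqref{eq:V}, $d^2$ is at most a constant times $\norm{Rz}^2+\norm{x_\I}^2$. Combining these estimates with \eqref{eq:local} at $z'$ gives
\begin{multline}\label{eq:comb}
\norm{Yz}^2+(1+\epsilon)x^\top Nx\le(1+\epsilon)^2\gamma_0^2\norm{Uz}^2\\
+\epsilon\norm{x_\J}^2+c_\epsilon\big(\norm{Rz}^2+\norm{x_\I}^2\big).
\end{multline}
Lemma~\ref{lem:farkas} provides constants $c_1,c_2$ and nonnegative matrices $N_1,N_2$, all independent of $\epsilon$, with
\begin{align*}
\norm{x_\J}^2&\le c_1\big(\norm{Uz}^2+\norm{Rz}^2\big)-x^\top N_1x,\\
\norm{x_\I}^2&\le c_2\norm{Rz}^2-x^\top N_2x.
\end{align*}
Substitute these into \eqref{eq:comb}, and choose $\epsilon$ so that $(1+\epsilon)^2\gamma_0^2+\epsilon c_1\le\gamma_1^2$. For all sufficiently large $\tau$, we obtain
\begin{equation}\label{eq:global}
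F_{\gamma_1,\tau}(T_Dx,\us)\ge x^\top N_Dx\quad\text{for all }x,\us,
\end{equation}
where $N_D=(1+\epsilon)N+\epsilon N_1+c_\epsilon N_2$ is entrywise nonnegative.

Choose one $\tau$ for all $D\in\A$. Setting $x=0$ in \eqref{eq:global} verifies the hypothesis of Lemma~\ref{lem:elim}. The resulting $M$ satisfies \eqref{eq:lmi}, and for every $D\in\A$ and every $x$,
\begin{equation*}
x^\top M_Dx\ge F_{\gamma_1,\tau}(T_Dx,HT_Dx)\ge x^\top N_Dx.
\end{equation*}
Hence $M\in\M(\A)$. Since $\gamma>\gamma_0$ was arbitrary, $\gamma(\A)\le\gamma_0$. \hfill$\blacksquare$

\subsection{Construction of the Extremal Networks}

We construct an MLP with properties (i)--(iii) for the sets in \eqref{eq:PQ}. Two published results are used. Kirszbraun's theorem~\cite{kirszbraun} extends any $1$-Lipschitz map from a subset of $\R^n$ into $\R^n$ to a $1$-Lipschitz map on all of $\R^n$. By \cite[Theorem~2.1]{arora}, any continuous piecewise affine function on $\R^n$ with finitely many polyhedral pieces is computed by a ReLU MLP.

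\emph{The function.} Choose $0<\delta<(1-\kappa)/(1+\kappa)$, and put
\begin{equation*}
P'=\{u:\norm{u-e_1}\le u_1-\delta\},\quad Q'=\{u:u_1\le\delta\}.
\end{equation*}
These sets are disjoint. On $P$ we have $u_1\ge1/(1+\kappa)$, so $P$ lies in the interior of $P'$. The map that equals $u-e_1$ on $P'$ and $0$ on $Q'$ is $1$-Lipschitz. Indeed, for $\bar u\in P'$ and $\hat u\in Q'$,
\begin{equation*}
\norm{\bar u-e_1}\le\bar u_1-\delta\le\norm{\bar u-\hat u}.
\end{equation*}
Extend this map by Kirszbraun's theorem and convolve it with an even mollifier. The result is smooth and $1$-Lipschitz.

Take a coordinate cube centered at the origin with $P\cup Q$ in its interior. Interpolate the smooth map on the standard simplicial subdivision of a uniform grid in this cube. As the grid is refined, the Jacobians of the interpolants converge uniformly to that of the smooth map. A fine grid therefore gives a Lipschitz constant of at most $1/\kappa$. Precompose the interpolant with coordinatewise clipping to the cube, and call the result $f$. It is continuous and piecewise affine with finitely many pieces, and it satisfies (i).

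Both mollification and interpolation preserve affine functions. For a small enough mollifier and grid, $f=0$ on $\{u_1\le\delta/2\}$, and $f(u)=u-e_1$ on an open set $O$ with $P\subset O\subset\{u_1>\delta\}$. This gives (ii).

\emph{Two gates.} Call a neuron \emph{stable} if, on each of $P$ and $Q$, its input is either always nonnegative or always nonpositive. Property (iii) says that all neurons are stable. Choose a polytope $\{u:a_i^\top u\le b_i\ \forall i\}$ that contains $P$ and lies in $O$. Define
\begin{align*}
\sigma_Q&=\phi(1-2u_1/\delta),\\
\sigma_P&=\phi\Big(1-K_2\sum_i\phi\big(a_i^\top u-b_i+K_1\sigma_Q\big)\Big).
\end{align*}
Then $\sigma_Q=1$ on $Q$ and $\sigma_Q=0$ on $O$. The inner neurons of $\sigma_P$ have nonpositive inputs on $P$, so $\sigma_P=1$ there. Take $K_1>0$ so large that these inputs are nonnegative on $Q$.

If $\sigma_P(u)>0$, then $a_i^\top u-b_i<1/K_2$ for all $i$. For large $K_2$, this implies $u\in O$. All gate neurons are now stable. Moreover, $\sigma_P\sigma_Q=0$ everywhere, $f=u-e_1$ where $\sigma_P>0$, and $f=0$ where $\sigma_Q>0$.

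\emph{A stable realization.} Take any ReLU MLP that computes $f$, and subtract $K_3(\sigma_P+\sigma_Q)$ from the input of each of its neurons. Since $\sigma_P+\sigma_Q=1$ on the compact set $P\cup Q$, a large $K_3$ switches all these neurons off there. By (F), the modified output $\tilde f$ satisfies
\begin{equation}\label{eq:ftilde}
|\tilde f-f|\le K_4(\sigma_P+\sigma_Q)
\end{equation}
componentwise on $\R^n$, for some $K_4>0$.

Let $\sat(a,c)=\phi(a+c)-\phi(a-c)-c$. This equals $a$ if $|a|\le c$, and it equals $0$ if $c=0$. With all operations taken componentwise,
\begin{equation}\label{eq:real}
\begin{aligned}
f=\tilde f&-\sat\big(\tilde f-u+e_1+K_5\sigma_Q,\ K_4\sigma_P\big)\\
&-\sat\big(\tilde f+K_5\sigma_P,\ K_4\sigma_Q\big).
\end{aligned}
\end{equation}
Indeed, where both gates vanish, $\tilde f=f$ and both saturations are zero. Where one gate is positive, \eqref{eq:ftilde} shows that the saturation with that gate as its level equals $\tilde f-f$. The other saturation is zero.

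On $P$, the first saturation has $|a|\le c$, so its neuron inputs satisfy $a+c\ge0$ and $a-c\le0$. The second has $c=0$, and it has $a\ge0$ if $K_5$ is large. On $Q$, the roles are reversed. Hence \eqref{eq:real} computes $f$ using only stable neurons.

Finally, we remove the skip connections. A signal $a$ can be carried through a layer as $\phi(a+K)-\phi(-a-K)-K$. These two neurons are stable if $K\ge\max_{P\cup Q}|a|$. This gives an MLP with properties (i)--(iii). \hfill$\blacksquare$

\end{document}
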